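# On the Cost of Joint and Alternating Updates for Non-negative Matrix Factorization and Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint and alternating multiplicative updates are two ways of fitting non-negative matrix factorization with the Kullback–Leibler divergence (NMF). A joint iteration takes three matrix multiplications instead of four, but it works with older information. Here, we determine how much of the saving can be lost to slower local convergence. With normalized topics, the cost ratio 3/4 is exactly the break-even point: the joint rate $\rho$ and the alternating rate $\mu$ satisfy $\rho\le 2\mu/(1+\sqrt\mu)\le\mu^{3/4}$, and the first bound is attained for every $\mu\in(0,1)$. The bound also holds, and is sharp, for variational inference in latent Dirichlet allocation (LDA). It fails for the standard unnormalized Lee–Seung algorithm, which updates the topic masses twice per iteration and can be cheaper by a sharp factor of 3/2. A monotone correction of one scalar per topic removes this advantage whenever convergence is not already fast.

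## 1 Introduction

Non-negative matrix factorization $X\approx WH$ and topic models are trained with nearly identical formulas. The multiplicative updates of Lee and Seung [2, 3] modify $W$, recompute $WH$, and then modify $H$. The expectation-maximization (EM) algorithm of probabilistic latent semantic analysis (PLSA) [4] modifies both matrices from a single reconstruction. Geiger and Park [1] showed that normalizing the columns of $W$ turns the PLSA iteration into a joint update for NMF, and that a Dirichlet prior then gives variational inference (VI) for LDA [5]. They recommend the joint update because it needs three matrix multiplications rather than four.

A cheaper iteration does not by itself give a cheaper algorithm. For positive definite linear systems with two blocks, simultaneous exact block updates need twice as many iterations as sequential ones [14]. A loss of that size would outweigh the saving. In this paper, we ask how much the fourth multiplication can be worth near a local minimizer. Our main contributions are the following:

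1. With normalized topics, joint updates never need more multiplications per digit of accuracy than alternating updates. The comparison holds eigenvalue by eigenvalue, for all dimensions and ranks. It allows zero entries, inexact fits, and non-unique factorizations. A family of $3\times3$ matrices attains the bound.
2. The normalized algorithm of [2] and the unnormalized algorithm of [3] have different rates. Joint updates can cost up to 3/2 times as much as the latter. This constant is sharp, and inner iterations cannot increase it.
3. Over-relaxing the topic masses gives a monotone algorithm with three multiplications. It costs no more than the algorithm of [3] whenever the rate of the latter is at least $2^{-4/3}\approx0.40$. No smaller over-relaxation of the masses has this property.
4. The first result holds for LDA and is sharp for every Dirichlet prior.

Joint updates for general $\beta$-divergences are due to Marmin, Goulart, and Févotte [6]. With one sub-iteration, their Kullback–Leibler algorithm agrees with that of [1] up to scaling. Leplat [7] extends the approach to tensors and proves convergence under regularity assumptions. Both works support the speed advantage with the cost of an iteration and with experiments. Carbonetto et al. [8] note that EM for topic models and multiplicative updates differ essentially in the order of their operations. We are not aware of an earlier sharp bound on the effect of this order.

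## 2 Related work

**Rates of EM-type algorithms.** The Jacobian of EM is the fraction of missing information [9]. Meng [10] derived the Jacobians of its conditional and multicycle variants, and the Lee–Seung algorithm is such a multicycle variant [11]. Lemma 4.1 below is a calculation of this kind. Sexton and Swensen [12] show that conditional maximization over orthogonal blocks, with a single E-step, has the rate of EM. Our question concerns the effect of a second E-step. Badeau, Bertin, and Vincent [13] use Jacobians to study the stability of multiplicative updates with exponent step sizes. Over-relaxation of bound optimizers is well established [17], as is keeping it monotone by staying in a sublevel set of the auxiliary function [18].

**Simultaneous and sequential block updates.** Young's comparison [14] assumes exact block solves. For gradient steps, Peng and Yin [15] optimize step sizes in two-block least squares, and Zhu et al. [16] expand the loss difference for small steps. Multiplicative updates have a fixed step that is neither exact nor small. Our proof uses two classical tools: the lifting of overlapping blocks to a semidefinite system [19], and the theory of overdamped quadratic pencils [20]. The lower bound in Theorem 4.3 also follows from the Bhatia–Kittaneh inequality [21].

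## 3 Preliminaries

We follow the notation of [1]. The data matrix is $X\in\mathbb R_+^{V\times D}$, the topics are the columns of $W\in\Delta_{V-1}^K$, and the topic weights are $H\in\mathbb R_+^{K\times D}$. We call $s_k=\sum_d h_{kd}$ the *mass* of topic $k$. Up to a constant, the loss is

$$F(W,H)=\sum_{v,d}\big((WH)_{vd}-x_{vd}\log (WH)_{vd}\big).$$

Terms with a factor $x_{vd}=0$ are omitted throughout. Eigenvalues are counted with algebraic multiplicity, and real eigenvalues are listed in decreasing order. We write $\operatorname{neg}(\cdot)$ for the number of negative eigenvalues of a symmetric operator.

### 3.1 Multiplicative updates

Define

$$\phi_{vkd}=\frac{w_{vk}h_{kd}}{(WH)_{vd}},\qquad n_{vkd}=x_{vd}\phi_{vkd},\qquad n_k=\sum_{v,d}n_{vkd},$$

and let a dot denote summation over an index. The algorithms are built from three half-steps, each of which recomputes $n$ from its input:

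$$\begin{aligned}
U_W&:\quad w_{vk}\leftarrow n_{vk\cdot}/n_k,\\
U_W^+&:\quad w_{vk}\leftarrow n_{vk\cdot}/n_k,\quad h_{kd}\leftarrow h_{kd}\,n_k/s_k,\\
U_H&:\quad h_{kd}\leftarrow n_{\cdot kd}.
\end{aligned}$$

- The **joint algorithm** $J$ performs the assignments of $U_W$ and $U_H$ with the same $n$. This is [1, Algorithm 4], which is PLSA up to a scaling by the document lengths.
- The **normalized alternating algorithm** is $A=U_H\circ U_W$. It applies the rules of [2] in sequence, and it is the alternating counterpart of $J$ under the constraint on $W$.
- The **unnormalized Lee–Seung algorithm** [3] commutes with diagonal rescalings of the factors. Representing its iterates by pairs with normalized $W$ gives $L=U_H\circ U_W^+$.

A half-step takes two matrix multiplications, one for $WH$ and one for a marginal of $n$. Hence $A$ and $L$ take four per iteration, and $J$ takes three.

### 3.2 Local rates

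By a *minimizer* we mean a local minimizer of $F$ with finite loss and all $s_k>0$. Rescaling is continuous and preserves $F$, so it is also a local minimizer without the normalization. The first-order conditions give

$$n_{vk\cdot}=s_kw_{vk},\qquad n_{\cdot kd}=h_{kd},\qquad n_k=s_k. \tag{1}$$

All the maps above therefore fix a minimizer. They are smooth near it in the affine space $\{\sum_v w_{vk}=1\}$.

For an algorithm $T$, let the *rate* $r(T)$ be the largest modulus of an eigenvalue other than $1$ of its Jacobian, or zero if there is none. Unit eigenvalues arise, for example, when the factorization is not unique. If $T$ takes $c(T)$ multiplications per iteration, its cost per decimal digit is

$$\operatorname{cost}(T)=\frac{c(T)}{-\log_{10}r(T)},$$

with cost zero if $r(T)=0$. The following standard fact connects this definition to the nonlinear iteration (see Appendix A).

**Lemma 3.1.** *Let $\mathcal F$ be a smooth manifold of fixed points of $T$ through $\theta^*$, possibly a single point. Suppose that $\dim\mathcal F$ is the multiplicity of the eigenvalue $1$ and that $r(T)<1$. Then $r(T)$ is the infimum of all $r'\in(0,1)$ such that*

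$$\operatorname{dist}(T^i\theta,\mathcal F)\le \mathrm{const}\cdot (r')^i\,\|\theta-\theta^*\|$$

*for all $i$ and all strictly positive $\theta$ near $\theta^*$.*

The inequalities below hold at all minimizers. Where the hypothesis of Lemma 3.1 fails, they are statements about the linearization only.

## 4 NMF with normalization constraints

Fix a minimizer. We write perturbations of its positive entries as $dw_{vk}=w_{vk}a_{vk}$ and $dh_{kd}=h_{kd}b_{kd}$, where $\sum_vw_{vk}a_{vk}=0$. These perturbations form a Euclidean space $\mathcal E$ with

$$\|(a,b)\|^2=\sum_{v,k}n_kw_{vk}a_{vk}^2+\sum_{k,d}h_{kd}b_{kd}^2. \tag{2}$$

It is the orthogonal sum of three subspaces:

- changes of the topics, $\{b=0\}$;
- changes of the masses, $\{a=0,\ b_{kd}\text{ independent of }d\}$;
- changes of $H$ at fixed masses, $\{a=0,\ \sum_dh_{kd}b_{kd}=0\}$.

Let $P_W,P_S,P_H$ be the corresponding orthogonal projections.

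**Lemma 4.1.** *There is a symmetric operator $0\preceq B\preceq I$ on $\mathcal E$ such that the Jacobians of $J,U_W,U_W^+,U_H$ restrict to*

$$I-B,\qquad I-P_WB,\qquad I-(P_W+P_S)B,\qquad I-(P_S+P_H)B,$$

*respectively. The remaining eigenvalues of $J$, $A$, and $L$ coincide. They consist of one number $\gamma\in[0,1]$ for each zero entry of $W$ or $H$.*

The inequality $B\preceq I$ says that one auxiliary function majorizes the loss in both matrices at once. This property, which makes joint updates possible, also limits the benefit of alternating. To quantify the limit, put

$$g(y)=\frac{2y}{1+\sqrt y}.$$

The function $g$ is increasing on $[0,1]$. It satisfies $y\le g(y)\le y^{3/4}$, because $2\ge1+\sqrt y\ge2y^{1/4}$.

**Lemma 4.2.** *Let $P_0,P_1,P_2$ be orthogonal projections with sum $I$, let $0\preceq B\preceq I$, and let*

$$T=\big(I-(P_0+P_2)B\big)\big(I-(P_0+P_1)B\big).$$

*The eigenvalues $\lambda_j$ of $T$ are real and lie in $[0,1]$. For $0<z<1$,*

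$$\#\{j:\lambda_j>z^2\}\ge\operatorname{neg}(\Phi_z),\qquad \Phi_z=B-\big(1-g(z^2)\big)(P_1+P_2)-(1-z)P_0. \tag{3}$$

*If $P_0=0$, then also $\#\{j:\lambda_j>z^2\}\le\operatorname{neg}(B-2(1-z)I)$ and $\lambda_1\le\|I-B\|$.*

The two lemmas are proved in Appendices A and B. Since $U_W$ and $U_H$ update orthogonal subspaces, the algorithm $A$ corresponds to $P_0=0$. This gives our main result.

**Theorem 4.3.** *At every minimizer, the Jacobian eigenvalues $\rho_j$ of $J$ and $\mu_j$ of $A$ lie in $[0,1]$ and satisfy*

$$2\sqrt{\mu_j}-1\ \le\ \rho_j\ \le\ \frac{2\mu_j}{1+\sqrt{\mu_j}}\ \le\ \mu_j^{3/4}\qquad\text{for all }j.$$

*In particular, $\operatorname{cost}(J)\le\operatorname{cost}(A)$. If $\rho_1<1$, then*

$$r(A)\le r(J)\le g(r(A)),\qquad \tfrac34\operatorname{cost}(A)\le\operatorname{cost}(J)\le\operatorname{cost}(A). \tag{4}$$

Thus the fourth multiplication speeds up local convergence by at most the factor $4/3$ by which it raises the cost of an iteration. The bounds in (4) cannot be improved, even for two topics. For $0<\sigma,\kappa<1$, let

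$$W=\begin{pmatrix}1-\sigma&0\\ \sigma&\sigma\\0&1-\sigma\end{pmatrix},\qquad H=\begin{pmatrix}1-\kappa&\kappa&0\\0&\kappa&1-\kappa\end{pmatrix},\qquad X=WH. \tag{5}$$

**Theorem 4.4.** *The pair (5) is the unique global minimizer up to the order of the topics, and it has $\rho_1<1$. Whenever $0<\mu<1$ and $\mu<\rho\le g(\mu)$, there are $\sigma,\kappa$ with $r(J)=\rho$ and $r(A)=\mu$.*

The proof is given in Appendix C. Since $\log g(\mu)/\log\mu\to3/4$ as $\mu\to1$, the supremum of $\operatorname{cost}(J)/\operatorname{cost}(A)$ is exactly one.

## 5 NMF without normalization constraints

Removing the constraint on $W$ gives an equivalent optimization problem [1, Lemma 4.1], but it changes the alternating algorithm. Both half-steps of $L$ update the masses, so Lemma 4.2 applies with $P_0=P_S$.

**Theorem 5.1.** *At every minimizer, the Jacobian eigenvalues $\nu_j$ of $L$ are real and satisfy*

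$$\rho_j^2\le\nu_j\le\mu_j,\qquad \rho_{j+K}\le\nu_j^{3/4}$$

*for all valid indices. In particular, $\operatorname{cost}(J)\le\frac32\operatorname{cost}(L)$. The constant $3/2$ is approached by (5) as $\sigma,\kappa\to1$.*

The comparison of Theorem 4.3 therefore survives up to a shift of the spectrum by $K$ places. It can fail for the slowest mode, which determines the rate.

Implementations often repeat a half-step several times before switching to the other matrix [22]. This does not change the worst case.

**Theorem 5.2.** *Let $l,m\ge1$, and let $T$ be $U_H^m\circ(U_W^+)^l$ or $U_H^m\circ U_W^l$. At every minimizer, $r(J)^{l+m}\le r(T)<1$. Hence $\operatorname{cost}(J)\le\frac32\operatorname{cost}(T)$.*

The algorithm $L$ performs two mass updates in four multiplications. This suggests giving the joint algorithm one and a half mass updates in its three multiplications.

> **Algorithm $R$** (joint updates with over-relaxed masses)
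>
> Repeat until convergence:
> 1. Compute $n_{vk\cdot}$, $n_{\cdot kd}$, $n_k$, and $s_k$ from $(W,H)$.
> 2. Set $w_{vk}\leftarrow n_{vk\cdot}/n_k$.
> 3. Set $h_{kd}\leftarrow \dfrac{2n_k}{n_k+s_k}\,n_{\cdot kd}$.

**Theorem 5.3.** *The loss is non-increasing under $R$. At every minimizer, the Jacobian eigenvalues $\tau_j$ of $R$ are real and satisfy*

$$-\tfrac12\le\tau_j\le\min\{\rho_j,\ \nu_j^{3/4}\}.$$

*Moreover, $r(R)\le\max\{\frac12,r(L)^{3/4}\}$, so $\operatorname{cost}(R)\le\operatorname{cost}(L)$ whenever $r(L)\ge2^{-4/3}$. The last statement fails if the factor in step 3 is replaced by $\chi(n_k/s_k)$ for any smooth $\chi$ with $\chi(1)=1$ and $0\le\chi'(1)<\frac12$.*

The algorithm $R$ has $\chi'(1)=\frac12$. In the excluded range $r(L)<2^{-4/3}$, it needs fewer than ten multiplications per digit. The inequalities of this section are proved in Appendix B, and their sharpness in Appendix C.

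**Example.** For $\sigma=\kappa=3/4$, the matrix $16X$ has rows $(1,3,0)$, $(3,18,3)$, and $(0,3,1)$. The formulas of Appendix C give the following values.

| Algorithm | Rate | Multiplications per digit |
|---|---|---|
| $A$ | $(69+\sqrt{2457})/128\approx0.9263$ | 120 |
| $J$ | $15/16=0.9375$ | 107 |
| $L$ | $(15+\sqrt{189})/32\approx0.8984$ | 86 |
| $R$ | $(23+\sqrt{1297})/64\approx0.9221$ | 85 |

## 6 Variational inference for LDA

Fix a Dirichlet parameter $\alpha\in\mathbb R_{>0}^K$. The VI algorithm has parameters $W$ and $\beta\in\mathbb R_{>0}^{K\times D}$. It computes $n$ as before, with $h_{kd}$ replaced by $\widetilde h_{kd}=e^{\psi(\beta_{kd})}$, where $\psi$ is the digamma function. The usual document-dependent factor in $\widetilde h_{kd}$ cancels from $\phi$.

The half-step $U_W$ is unchanged, and $U_H$ becomes $\beta_{kd}\leftarrow\alpha_k+n_{\cdot kd}$. Now $J$ is [1, Algorithm 5], and $A=U_H\circ U_W$ refreshes $\phi$ between the two updates.

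**Theorem 6.1.** *Let $(W,\beta)$ be a fixed point of $J$ with all $n_k>0$ that locally maximizes the variational lower bound, with $\phi$ optimized out. Then the conclusions of Theorem 4.3 hold, as do those of Theorem 5.2 for $T=U_H^m\circ U_W^l$. For $K=2$ and every $\alpha$, each pair $(\rho,\mu)$ in Theorem 4.4 is a limit of pairs $(r(J),r(A))$ at such points.*

The prior enters the comparison only through the weights of the norm (2). Details are provided in Appendix D.

## 7 Conclusion

We have determined the largest local benefit of recomputing the reconstruction between the two updates. Under the normalization constraint, in both NMF and LDA, this benefit never exceeds its cost. Without the constraint it can, because the topic masses are updated twice. In the slow regime, over-relaxing those masses compensates for the difference.

Our results concern local rates and measure work in matrix multiplications. They do not compare the minimizers reached from a distant initialization, and they do not cover coordinate descent or Newton methods. It would be interesting to find the corresponding sharp constants for the joint algorithms for other divergences [6] and for tensors [7].

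## A Local rates and Jacobians

In this section, we justify the definition of the rate and linearize the updates.

*Proof of Lemma 3.1.* Choose coordinates $(x,y)$ centered at $\theta^*$ in which $\mathcal F=\{y=0\}$. Then

$$T(x,y)=\big(x+O(\|y\|),\ Gy+O((\|x\|+\|y\|)\|y\|)\big),$$

where $G$ has spectral radius $r(T)$. For $r(T)<r'<1$, choose a norm with $\|G\|<r'$. In a small neighborhood, $y$ contracts by $r'$ per step, and $x$ moves by $O(\|y^{(0)}\|)$ in total. Iterates that start close enough to $\theta^*$ therefore stay in this neighborhood and satisfy the bound.

Conversely, insert $\theta=\theta^*+\varepsilon\xi$ into the bound, divide by $\varepsilon$, and let $\varepsilon\downarrow0$ for each fixed $i$. The directions $\xi$ leading to strictly positive points contain a basis. Hence $\|G^i\|=O((r')^i)$, which gives $r(T)\le r'$. ∎

*Proof of Lemma 4.1.* Each update multiplies each entry by a smooth function. At a zero entry $y$, the differential of the new entry is therefore $dy$ times the value of that function. By (1), this value is $1$ if the entry is untouched or only rescaled by $n_k/s_k$. Otherwise it is

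$$\gamma_{vk}=\frac1{s_k}\sum_d\frac{x_{vd}h_{kd}}{(WH)_{vd}}\qquad\text{or}\qquad\gamma_{kd}=\sum_v\frac{x_{vd}w_{vk}}{(WH)_{vd}}.$$

Thus the Jacobians leave $\mathcal E$ invariant and are diagonal on the quotient. The partial derivatives of $F$ at the zero entries are $s_k(1-\gamma_{vk})$ and $1-\gamma_{kd}$. They are non-negative, so every $\gamma$ lies in $[0,1]$.

For $\xi=(a,b)\in\mathcal E$, differentiating $\phi$ gives

$$dn_{vkd}=n_{vkd}\,e_{vkd}(\xi),\qquad e_{vkd}(\xi)=a_{vk}+b_{kd}-\sum_l\phi_{vld}(a_{vl}+b_{ld}).$$

Let $M$ be the Jacobian of $J$ on $\mathcal E$ and write $M\xi=(a',b')$. By (1),

$$n_kw_{vk}a'_{vk}=dn_{vk\cdot}-w_{vk}\,dn_k,\qquad h_{kd}b'_{kd}=dn_{\cdot kd}.$$

For $\bar\xi=(\bar a,\bar b)\in\mathcal E$, the identities $\sum_vw_{vk}\bar a_{vk}=0$ and $\sum_kdn_{vkd}=0$ yield

$$\langle\bar\xi,M\xi\rangle=\sum_{v,k,d}(\bar a_{vk}+\bar b_{kd})\,dn_{vkd}=\sum_{v,k,d}n_{vkd}\,e_{vkd}(\bar\xi)\,e_{vkd}(\xi). \tag{6}$$

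Hence $M$ is symmetric and $B:=I-M\preceq I$.

Along the curve $(w_{vk}e^{ta_{vk}},h_{kd}e^{tb_{kd}})$, the second derivative of $F$ at $t=0$ is

$$\sum_{v,k,d}w_{vk}h_{kd}(a_{vk}+b_{kd})^2-\sum_{v,k,d}n_{vkd}\,e_{vkd}(\xi)^2=\langle\xi,B\xi\rangle.$$

The cross term of the first sum vanishes because $\sum_vw_{vk}a_{vk}=0$. Local minimality gives $B\succeq0$.

The half-step $U_W$ replaces $P_W\xi$ by $P_WM\xi$, and $U_H$ does the same with $P_S+P_H$. Finally, $P_S\xi$ and $P_SM\xi$ have entries $ds_k/s_k$ and $dn_k/s_k$. The rescaling in $U_W^+$ therefore adds $P_S(M-I)\xi$. ∎

## B Comparison of the spectra

In this section, we first prove the counting lemma and then derive the inequalities of Sections 4 and 5. We abbreviate $\langle\xi,B\xi\rangle$ by $B[\xi]$, and likewise for other symmetric operators.

*Proof of Lemma 4.2.* **Lifting.** Let $\widehat{\mathcal E}=\operatorname{ran}(P_0+P_1)\times\operatorname{ran}(P_0+P_2)$ and $\Sigma(p,q)=p+q$. Since $B\preceq I$, we can write

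$$\Sigma^TB\Sigma=\begin{pmatrix}I-Q_1&C\\C^T&I-Q_2\end{pmatrix},\qquad Q_1,Q_2\succeq0.$$

Define $\widehat T(p,q)=(p',q')$ by $p'=Q_1p-Cq$ and $q'=Q_2q-C^Tp'$. Equivalently,

$$p'=p-(P_0+P_1)B(p+q),\qquad q'=q-(P_0+P_2)B(p'+q).$$

Hence $\Sigma\widehat T=T\Sigma$, and $\widehat T$ is the identity on $\ker\Sigma$. As $\Sigma$ is onto, the spectrum of $\widehat T$ is that of $T$ together with $\operatorname{rank}P_0$ additional ones.

**Symmetrization.** Put

$$Q=\begin{pmatrix}Q_1&0\\0&Q_2\end{pmatrix},\quad \Lambda=\begin{pmatrix}0&C\\C^T&0\end{pmatrix},\quad \Psi_z=z^2I+z\Lambda-Q,\quad Z=\begin{pmatrix}-\Lambda&Q^{1/2}\\Q^{1/2}&0\end{pmatrix}.$$

For $z\ne0$,

$$\det(z^2I-\widehat T)=\det\begin{pmatrix}z^2I-Q_1&C\\z^2C^T&z^2I-Q_2\end{pmatrix}=\det\Psi_z=\det(zI-Z).$$

The first equality is multiplication by a unit triangular matrix. The second is conjugation by $\operatorname{diag}(zI,I)$. The third holds because $\Psi_z/z$ is the Schur complement of the lower right block of $zI-Z$.

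The eigenvalues of the symmetric matrix $Z$ are thus the two square roots of each eigenvalue of $\widehat T$. Hence the latter are real and non-negative. For $z>0$, the Schur complement also gives

$$\operatorname{neg}(\Psi_z)=\operatorname{neg}(zI-Z)=\#\{\text{eigenvalues of }\widehat T\text{ larger than }z^2\}. \tag{7}$$

**Estimates.** Expanding the quadratic form gives

$$\Psi_z[(p,q)]=\frac{1+z}2B[p+q]+\frac{1-z}2B[p-q]-(1-z^2)(\|p\|^2+\|q\|^2). \tag{8}$$

In particular $\Psi_1\succeq0$, so no eigenvalue exceeds one.

Now let $0<z<1$. Every $(p,q)$ can be written uniquely as

$$p=\xi_1+\tfrac12\xi_0+t,\qquad q=\xi_2+\tfrac12\xi_0-t,$$

with $\xi=p+q$, $\xi_i=P_i\xi$, and $t\in\operatorname{ran}P_0$. We have

$$\begin{aligned}
B[p-q]&\le\|\xi_1\|^2+\|\xi_2\|^2+4\|t\|^2,\\
\|p\|^2+\|q\|^2&=\|\xi_1\|^2+\|\xi_2\|^2+\tfrac12\|\xi_0\|^2+2\|t\|^2.
\end{aligned}$$

Substituting into (8) and using $(1+z)(1-g(z^2))=(1-z)(1+2z)$, we obtain

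$$\Psi_z[(p,q)]\le\frac{1+z}2\,\Phi_z[\xi]-2z(1-z)\|t\|^2.$$

Therefore $\operatorname{neg}(\Psi_z)\ge\operatorname{neg}(\Phi_z)+\operatorname{rank}P_0$. Removing the additional ones from (7) proves (3).

If $P_0=0$, then $\|p\pm q\|^2=\|p\|^2+\|q\|^2=\|\xi\|^2$. Dropping the second term of (8) gives

$$\Psi_z[(p,q)]\ge\frac{1+z}2\big(B[\xi]-2(1-z)\|\xi\|^2\big),$$

which proves the upper bound on the count. Using $B\succeq(1-\|I-B\|)I$ in (8) instead gives $\Psi_z\succeq(z^2-\|I-B\|)I$, so $\lambda_1\le\|I-B\|$. ∎

We use two elementary observations. Let $f$ be continuous and increasing on $[0,1]$, with $f(1)=1$ and $f(y)\ge y$. Let $x_j\le1$ and $y_j\in[0,1]$ be decreasing lists of equal length.

- If $\#\{j:x_j>f(y)\}\le\#\{j:y_j>y\}$ for all $0<y<1$, then $x_j\le f(y_j)$ for all $j$. Otherwise, a value of $y$ slightly above $y_j$ would give a contradiction.
- The inequalities $x_j\le f(y_j)$ persist when the same $\gamma\in[0,1]$ is inserted into both lists, because $\gamma\le f(\gamma)$.

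By the second observation and Lemma 4.1, it suffices to prove such inequalities on $\mathcal E$.

*Proof of Theorem 4.3.* Apply Lemma 4.2 with $(P_0,P_1,P_2)=(0,P_W,P_S+P_H)$. Then $\Phi_z=g(z^2)I-M$, so

$$\#\{j:\rho_j>g(z^2)\}\le\#\{j:\mu_j>z^2\}\le\#\{j:\rho_j>2z-1\}.$$

This gives $\rho_j\le g(\mu_j)$ and $\mu_j\le((1+\rho_j)/2)^2$. In particular, $\rho_j=1$ if and only if $\mu_j=1$. The two rates therefore occur at the same index, and $r(J)\le g(r(A))\le r(A)^{3/4}$. The remaining inequalities in (4) follow from $\mu_1\le\rho_1$, which is the last statement of Lemma 4.2. ∎

For the next two proofs, associate with an orthogonal projection $P$ the operator $Y(P)=I-B^{1/2}PB^{1/2}$. It satisfies

$$0\preceq M\preceq Y(P)\preceq I,\qquad B^{1/2}(I-PB)=Y(P)B^{1/2}.$$

Both $I-PB$ and $Y(P)$ are the identity on $\ker B$. A product of operators $I-PB$ thus has the same spectrum as the corresponding product of operators $Y(P)$.

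*Proof of the inequalities in Theorem 5.1.* Apply Lemma 4.2 with $(P_0,P_1,P_2)=(P_S,P_W,P_H)$. Since $g(z^2)\le z$, we have $\Phi_z\preceq zI-M$. This gives $\rho_j\le\sqrt{\nu_j}$.

Put $Y_2=Y(P_S+P_H)$. On $\mathcal E$, the $\mu_j$ and $\nu_j$ are the eigenvalues of

$$Y_2^{1/2}Y(P_W)Y_2^{1/2}\qquad\text{and}\qquad Y_2^{1/2}Y(P_W+P_S)Y_2^{1/2}.$$

The first operator minus the second is positive semidefinite of rank at most $K$. By Weyl's inequalities,

$$0\le\#\{j:\mu_j>y\}-\#\{j:\nu_j>y\}\le K\quad\text{for all }y.$$

The common eigenvalues $\gamma$ do not change this difference. Hence $\mu_{j+K}\le\nu_j\le\mu_j$, and Theorem 4.3 gives $\rho_{j+K}\le\nu_j^{3/4}$. The unit eigenvalues again occur at the same indices, so $r(J)^2\le r(L)$. ∎

*Proof of Theorem 5.2.* Let $Y_1$ be $Y(P_W+P_S)$ or $Y(P_W)$, according to $T$. Restrict $Y_1$, $Y_2$, and $M$ to $\operatorname{ran}B$. The product $Y_2^mY_1^l$ has its eigenvalues in $[0,1]$. Since $0\preceq Y_i\preceq I$, a vector $x$ fixed by the product is fixed by both $Y_i$. Both projections then annihilate $B^{1/2}x$, so $x=0$. Hence $1$ is not an eigenvalue.

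The logarithm is operator monotone, and symmetric matrices satisfy $\|e^{S+S'}\|\le\|e^{S'/2}e^Se^{S'/2}\|$ [23, Chapter V and Section IX.3]. For $\varepsilon>0$, it follows that

$$\begin{aligned}
\lambda_{\max}\big((Y_2+\varepsilon I)^m(Y_1+\varepsilon I)^l\big)&\ge\big\|\exp\big(m\log(Y_2+\varepsilon I)+l\log(Y_1+\varepsilon I)\big)\big\|\\
&\ge(\|M\|+\varepsilon)^{l+m}.
\end{aligned}$$

Letting $\varepsilon\to0$ proves the claim on $\mathcal E$. A zero entry contributes the eigenvalue $\gamma^l$ or $\gamma^m$ to $T$. This is at least $\gamma^{l+m}$, and it equals one only if $\gamma=1$. The cost bound follows from $c(T)=2(l+m)$. ∎

*Proof of monotonicity and the inequalities in Theorem 5.3.* Compute $n$ from $(W,H)$. By Jensen's inequality, $F(W',H')-F(W,H)\le G(W',H')-G(W,H)$ for normalized $W'$, where

$$G(W',H')=-\sum_{v,k}n_{vk\cdot}\log w'_{vk}-\sum_{k,d}n_{\cdot kd}\log\frac{h'_{kd}}{s'_k}+\sum_k(s'_k-n_k\log s'_k).$$

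The update $R$ minimizes the first two terms. With $t=s_k/n_k$, it sets $s'_k=2n_k/(1+t)$. The $k$-th summand of the last term thus decreases by $n_k\delta(t)$, where

$$\delta(t)=t-\log t-\frac2{1+t}+\log\frac2{1+t},\qquad\delta'(t)=(t-1)\Big(\frac1t-\frac1{(1+t)^2}\Big).$$

Since $\delta(1)=0$ and $\delta'$ has the sign of $t-1$, we have $\delta\ge0$.

Now consider a general factor $\chi$, and put $\omega=1+\chi'(1)\ge1$ and $\Omega=I+(\omega-1)P_S$. As in Lemma 4.1, the Jacobian on $\mathcal E$ is $I-\Omega B$, and the other eigenvalues are the $\gamma$. The operator $I-\Omega B$ has the spectrum of $I-B^{1/2}\Omega B^{1/2}$, so

$$1-\omega(1-\rho_j)\le\tau_j\le\rho_j. \tag{9}$$

For $R$ we have $\omega=3/2$. Hence $\tau_j\ge-1/2$, and $\tau_j=1$ if and only if $\rho_j=1$.

Finally, take the operator $\Phi_z$ belonging to $L$. The scalar inequalities

$$1-g(z^2)\ge1-z^{3/2},\qquad 1-z\ge\tfrac23(1-z^{3/2})$$

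give $\Phi_z\preceq B-(1-z^{3/2})\Omega^{-1}$. By congruence with $\Omega^{1/2}$, the right side has $\#\{j:\tau_j>z^{3/2}\}$ negative eigenvalues. Lemma 4.2 yields $\tau_j\le\nu_j^{3/4}$, and the bound on $r(R)$ follows. ∎

## C Two overlapping topics

In this section, we compute the rates at (5) and prove the sharpness statements for NMF.

**Uniqueness.** The global minimizers are the exact factorizations. Since $x_{13}=x_{31}=0$, no non-negative rank-one summand can cover both $(1,1)$ and $(3,3)$. One summand is therefore supported on $\{1,2\}^2$ and the other on $\{2,3\}^2$. Each is determined by its three entries other than $(2,2)$.

**Jacobians.** The zero entries contribute the eigenvalues $\kappa,\kappa$ for $W$ and $\sigma,\sigma$ for $H$. Only the cell $(2,2)$ is shared by the topics, so (6) becomes

$$M[\xi]=\frac{\sigma\kappa}2\,(a_{21}+b_{12}-a_{22}-b_{22})^2.$$

Thus $M=uu^T$ for a vector $u=u_W+u_S+u_H$, split according to the three subspaces. The squared norms on these subspaces are, respectively,

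$$\tfrac\sigma{1-\sigma}(a_{21}^2+a_{22}^2),\qquad b_{12}^2+b_{22}^2,\qquad\tfrac\kappa{1-\kappa}(b_{12}^2+b_{22}^2).$$

It follows that the squared norms of $u_W,u_S,u_H$ are

$$p_W=\kappa(1-\sigma),\qquad p_S=\sigma\kappa,\qquad p_H=\sigma(1-\kappa).$$

The nonzero eigenvalue of $M$ is their sum $\rho=1-(1-\sigma)(1-\kappa)$.

The Jacobians of $A$ and $L$ map $\mathcal E$ into the plane of vectors $y_1u_W+y_2(u_S+u_H)$. On this plane, both set $y_1'=p_Wy_1+\sigma y_2$. Then $A$ sets $y_2'=p_Wy_1'+\sigma y_2$, whereas $L$ sets $y_2'=\kappa y_1'+p_Hy_2$. The characteristic polynomials are

$$f_A(y)=y^2-\rho y+\sigma(\rho-\sigma)(1-y),\qquad f_L(y)=y^2-\rho y+\sigma\kappa(1-\rho).$$

Let $\mu$ and $\nu$ be their larger roots. Since $f_L(\sigma)=-\sigma\kappa^2(1-\sigma)<0$, and symmetrically $f_L(\kappa)<0$, Appendix B gives

$$\max\{\sigma,\kappa\}<\nu\le\mu\le\rho<1.$$

Hence $r(J)=\rho$, $r(A)=\mu$, and $r(L)=\nu$. Lemma 3.1 applies with $\mathcal F$ a single point.

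*Proof of Theorem 4.4.* Fix $\rho\in(0,1)$, let $\sigma$ range over $(0,\rho/2]$, and put $\kappa=(\rho-\sigma)/(1-\sigma)$. As $\sigma\to0$, we have $\mu\to\rho$. At $\sigma=\rho/2$, we have $f_A(y)=(y-\sigma)^2-\sigma^2y$. This gives $\mu=\sigma(1+\sqrt\mu)$, that is, $\rho=g(\mu)$. By continuity, $\mu$ takes every value in $[g^{-1}(\rho),\rho)$. ∎

*Proof of sharpness in Theorems 5.1 and 5.3.* The roots of $f_L$ are $\nu$ and $\rho-\nu$. Evaluating at one gives

$$(1-\nu)(1-\rho+\nu)=(1-\rho)(1+\sigma\kappa).$$

As $\sigma,\kappa\to1$, both rates tend to one and $(1-\nu)/(1-\rho)\to2$. Hence $\operatorname{cost}(J)/\operatorname{cost}(L)\to3/2$.

By (9), the algorithm with factor $\chi$ has rate at least $1-\omega(1-\rho)$ and less than one. The ratio of its cost to $\operatorname{cost}(L)$ therefore has lower limit at least $3/(2\omega)$. This exceeds one if $\chi'(1)<1/2$. ∎

For the table in Section 5, note that the Jacobian of $R$ on $\mathcal E$ is $-\frac12P_S+(u+\frac12u_S)u^T$. Its eigenvalues other than $0$ and $-\frac12$ solve $(p_W+p_H)/\tau+3p_S/(2\tau+1)=1$.

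## D Latent Dirichlet allocation

In this section, we prove Theorem 6.1. For the inequalities, it suffices to establish Lemma 4.1 for $J$, $U_W$, and $U_H$, with $I-P_W$ in place of $P_S+P_H$. The arguments of Appendix B then apply unchanged.

**Jacobians.** Put $b_{kd}=d\log\widetilde h_{kd}=\psi'(\beta_{kd})\,d\beta_{kd}$, and replace the weight $h_{kd}$ in (2) by $1/\psi'(\beta_{kd})>0$. The update of $\beta$ gives $b'_{kd}/\psi'(\beta_{kd})=dn_{\cdot kd}$. Hence (6) holds as before. So $B=I-M\preceq I$, and the half-steps have the required form. Only $W$ can have zero entries. The first-order conditions on the simplex, whose Lagrange multiplier is $n_k$, give $\gamma_{vk}\le1$.

It remains to show that $B\succeq0$. Consider the slice on which $\sum_k\beta_{kd}=\sum_k\alpha_k+\sum_vx_{vd}$ for all $d$. It contains the fixed point. On this slice, the variational lower bound [1, Section 3.3] with optimal $\phi$ equals, up to a constant,

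$$\mathcal L_0=\sum_{v,d}x_{vd}\log(W\widetilde H)_{vd}+\sum_{k,d}\big(\log\Gamma(\beta_{kd})+(\alpha_k-\beta_{kd})\psi(\beta_{kd})\big).$$

As a function of $\psi(\beta_{kd})$, a summand of the second sum has first derivative $\alpha_k-\beta_{kd}$ and second derivative $-1/\psi'(\beta_{kd})$. Use the local coordinates $(a,b)\in\mathcal E$ in which the topics are proportional to $w_{vk}e^{a_{vk}}$ and the weights are $\widetilde h_{kd}e^{b_{kd}}$. The fixed point equations make the gradient of $\mathcal L_0$ vanish. Its Hessian is

$$\sum_{v,k,d}n_{vkd}\,e_{vkd}(\xi)^2-\sum_{v,k}n_kw_{vk}a_{vk}^2-\sum_{k,d}\frac{b_{kd}^2}{\psi'(\beta_{kd})}=-B[\xi].$$

Local maximality gives $B[\xi]\ge0$ on the tangent space of the slice. This space contains $\operatorname{ran}M$, because $J$ maps into the slice. Hence every eigenvalue of $M$ is at most one.

**Sharpness.** Take the data $NX$, with $X$ from (5) and $N\to\infty$. As coordinates, use $W$, the four quantities $h_{kd}=\beta_{kd}/N$ on the support of $H$ in (5), and the unscaled $\beta_{13},\beta_{21}$. Let $H$ have zeros in these last two positions.

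As $y\to\infty$, we have $e^{\psi(y)}/y\to1$ and $(e^\psi)'(y)\to1$. The half-steps therefore converge in $C^1$ as $N\to\infty$, locally uniformly for $(W,H)$ near (5) and $\beta_{13},\beta_{21}>0$. In the limit, $(W,H)$ follows the NMF half-steps, and the other two coordinates follow

$$\beta_{kd}\leftarrow\alpha_k+e^{\psi(\beta_{kd})}\sum_v\frac{x_{vd}w_{vk}}{(WH)_{vd}}.$$

At (5), the sum equals $\sigma$. We have $0<\psi'(y)e^{\psi(y)}<1$ for all $y>0$ [24]. Hence $y\mapsto\alpha_k+\sigma e^{\psi(y)}$ is a contraction of $[\alpha_k,\infty)$, and its derivative at the fixed point lies in $(0,\sigma)$.

The limiting Jacobians of $J$ and $A$ are block triangular. Their spectra are those of Appendix C, with the two eigenvalues $\sigma$ replaced by smaller positive numbers. Their spectral radii are thus still $\rho$ and $\mu$.

Since $1$ is not an eigenvalue, the fixed point persists under small $C^1$ perturbations of $J$. We apply this on the invariant face $w_{31}=w_{12}=0$. For large $N$, we obtain feasible fixed points of the LDA algorithm whose Jacobians converge to the limiting ones, so $(r(J),r(A))\to(\rho,\mu)$. These fixed points are attracting, and the variational lower bound is non-decreasing along the iteration. They are therefore local maximizers. ∎
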